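\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\tX}{\widetilde X}

\begin{document}

\begin{center}
{\Large\textbf{Locating an Elliptic Diffusion of Any Dimension from Event Times Alone: Nearly Sharp Rates for Lipschitz Intensities}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This article studies how accurately a hidden diffusion $X$ can be located from a marked point process of intensity $n\lambda(X_t)$. The signal is uniformly elliptic on $\R^d$, $d\ge2$, with bounded Lipschitz coefficients. The function $\lambda$ is Lipschitz, bounded, and bounded away from zero. Errors are measured in probability as $n\to\infty$ with $d$ fixed. We prove that, without marks, the best rate over all such $\lambda$ is $n^{-1/4}(\log n)^{1/2}$ up to powers of $\log\log n$, in every dimension. One $C^1$ intensity attains this for all signals at once. Marks of bounded Fisher information cannot improve on $n^{-1/4}$. Smoothness is harmful: among intensities with an $\alpha$-H\"older gradient, $0<\alpha<1$, the best rate without marks is $n^{-1/(4+4\alpha)}$, again up to powers of $\log\log n$. Finally, we construct a random $C^1$ function such that adding a small multiple of it to any intensity in the class almost surely gives the rate $n^{-1/4+o(1)}$.

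\noindent\textbf{MSC classes}: 60G35, 60G55, 62M20, 42B25
\end{abstract}

\section{Introduction}

Point processes driven by a hidden diffusion are used to model photon counts, spike trains and seismic events, and their filtering theory goes back to \cite{snyder}. The observer sees event times, whose intensity is a scalar function of the signal, and possibly a mark attached to each event. The signal may have many coordinates.

The filter is rarely explicit, and much effort has gone into computing it; see \cite{fearn,jin}. Alvarez, Jasra and Ruzayqat \cite{ajr} give multilevel and unbiased particle filters for this model. A feature of their work is that the dimension is arbitrary and that the only regularity asked of the coefficients and the intensity is Lipschitz continuity. Their results say what it costs to approximate the filter. They leave open how much the filter knows about the signal, which determines the numerical tolerance worth paying for and whether the marks are needed. We address this question in the same class of models, with the intensity multiplied by a large number $n$.

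The corresponding problem for white observation noise, of variance $1/n$, is classical. For a scalar signal and a smooth, strictly monotone sensor the error has order $n^{-1/4}$ \cite{picard86}. For sensors that are not one-to-one, criteria for the error to vanish are given in \cite{ks} for linear Gaussian models, in \cite{zd} for a class with linear observations, and in \cite{vh} for general ergodic signals, explicitly so on finite state spaces. Quadratic variations can reveal further coordinates \cite{picard93,ckx}, but slowly: a volatility of Brownian regularity is recovered from noisy data at rate $n^{-1/8}$ (cf.\ \cite{munk}). This suggests that a scalar intensity is a poor sensor in two dimensions and a worse one in more. We know of no earlier work that identifies the best rate for non-injective sensors that are only Lipschitz.

We show that in the Lipschitz class the extra coordinates need cost no more than a logarithm. For uniformly elliptic signals with bounded Lipschitz coefficients, intensities bounded above and below, fixed $d\ge2$ and errors in probability, our results are the following.
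\begin{itemize}
\item There is a $C^1$ intensity, depending neither on $n$ nor on the signal, for which the event times locate all $d$ coordinates at rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{40}$. The estimator simulates no paths and does not know the coefficients of the signal.
\item Without marks, no Lipschitz intensity gives the rate $n^{-1/4}(\log n/\log\log n)^{1/2}$, even for the exact filter. With marks of bounded Fisher information, no rate $o(n^{-1/4})$ is possible.
\item If $\nabla\lambda$ must be $\alpha$-H\"older, $0<\alpha<1$, the best rate without marks is $n^{-1/(4+4\alpha)}$ up to powers of $\log\log n$.
\item Every Lipschitz intensity almost surely acquires the rate $n^{-1/4+o(1)}$ under a specific, arbitrarily small, random $C^1$ perturbation.
\end{itemize}

The rates have a simple informal explanation. The event times carry information on the quadratic variation of $\lambda(X)$ at rate $\sqrt n$. A ripple in $\lambda$ of wavelength $\ell$ and slope $\beta$ changes the rate of quadratic variation by about $\beta$ for a time $\ell^2$. It is therefore visible when $\sqrt n\,\beta^2\ell^2$ is large, and we shape it so that it spells out its own position. The squared slopes of a Lipschitz function are summable over dyadic scales, so at a typical scale $\beta$ is at most about $(\log n)^{-1/2}$.

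Several tools are borrowed. The summability just mentioned is the quantitative differentiability theorem of Dorronsoro \cite{dorr}. We estimate quadratic variation by pre-averaging \cite{preav}, and control a rough remainder by the forward--backward argument of \cite{fps}. Positions are protected by a Reed--Solomon code \cite{rs}; error-correcting position patterns appear in \cite{bk}, and multiscale periodic codes for position in \cite{fiete}. The lower bound uses a feedback change of drift, as in asymptotic coupling \cite{hairer}.

The paper is organized as follows. Section \ref{sec:model} gives the model, the ripples and the algorithms that read them. Section \ref{sec:math} states the theorems. All proofs are in the appendix.

\section{Modeling and Algorithms}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $x^{(1)}$ for the first coordinate of $x$, $\sigma^*$ for a transpose, $\Lip(f)$ for a Lipschitz constant and $\Leb$ for Lebesgue measure. For $\alpha\in(0,1]$, $C^{1,\alpha}$ is the Banach space of bounded functions on $\R^d$ with bounded $\alpha$-H\"older gradient. The space $C^{1,0}$ consists of the bounded functions with bounded continuous gradient. The Wasserstein distance of order one is $\mathcal W$, and $\mathbb F_p=\{0,\dots,p-1\}$ is the field with $p$ elements. The constants $c,C\in(0,\infty)$ may change from line to line. They may depend on $d$, on the model and on a fixed bounded set, but not on $n$ or on the scale under consideration. We write $A\asymp A'$ if $cA\le A'\le CA$.

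\subsection{Model}

The signal solves
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_*\in\R^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. Given $X$, the observations form a Poisson random measure on $\R^+\times\mathsf Y$ with intensity $n\lambda(X_s)g(X_s,y)\,ds\,dy$. Here $n\ge1$ is real and $g(x,\cdot)$ is a probability density on the mark space $\mathsf Y$. There are \emph{no marks} when $\mathsf Y$ is a single point. We use the following assumptions.
\begin{itemize}
\item[(\textbf{D1})] $b$ and $\sigma$ are bounded and Lipschitz, and $a=\sigma\sigma^*$ is uniformly elliptic.
\item[(\textbf{D2})] $\lambda$ is Lipschitz and $0<\inf\lambda\le\sup\lambda<\infty$.
\end{itemize}
These are the conditions that \cite{ajr} places on the signal and the intensity.

\subsection{Accuracy of the Filter}

Let $\pi_t^n$ be the law of $X_t$ given the observations on $[0,t]$. We measure its concentration by
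$$
\mathsf C_t^n(\rho):=\E\Big[\sup_{z\in\R^d}\pi_t^n\big(\{x:|x-z|<\rho\}\big)\Big]=\sup_{\widehat X}\P\big(|\widehat X-X_t|<\rho\big).
$$
The second supremum is over all estimators based on those observations, possibly randomized.

We say that $\lambda$ \emph{attains the rate} $\rho_n$ if there are estimators $\widehat X_t^n$, which use only the event times in $[0,t]$ and do not depend on $(b,\sigma,x_*)$, such that
\begin{equation}\label{eq:attain}
\lim_{n\to\infty}\ \sup_{t\ge1}\ \P\big(X_t\in B,\ |\widehat X^n_t-X_t|\ge\rho_n\big)=0
\end{equation}
for every signal satisfying (D1) and every ball $B$. In that case $\mathsf C_t^n(\rho_n)\to1$ for every $t\ge1$, whatever the marks. The convergence is uniform in $t\ge1$ if the laws of the $X_t$ are tight.

\subsection{Layers}\label{sec:layers}

Our intensities are sums of layers, each living at one scale. Fix an integer \emph{level} $J\ge2^d$. Let $p\in[J^4,2J^4]$ be the smallest prime with $p\ge J^4$, and set
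$$
\ell=2^{-J},\qquad L=\lceil(d+1)\log_2p\rceil\asymp\log J,\qquad\delta=\ell L^7 .
$$

\subsubsection{Words}

The \emph{cell} $k\in\mathbb Z^d$ is the cube $\delta(k+[0,1)^d)$. Write $k=pm+r$ with $m\in\mathbb Z^d$ and $r\in\mathbb F_p^d$. The cells with a common $m$ form a \emph{block}. Let $\mathsf A=\{-4^J/2,\dots,4^J/2-1\}^d$. Since $4^{dJ}\le p^J$, we can assign distinct polynomials $P_m$ over $\mathbb F_p$, of degree less than $J$, to the elements $m\in\mathsf A$. Extend $m\mapsto P_m$ periodically to $\mathbb Z^d$. The \emph{word} and the \emph{direction} of cell $k$ are
$$
w(k)=\big(r,P_m(r^{(1)})\big)\in\mathbb F_p^{d+1},\qquad v(k)=r/p\in[0,1)^d .
$$

\subsubsection{Profiles}

Represent the words $w$ by distinct binary strings $(w_1,\dots,w_L)$. Fix a smooth non-zero function $\gamma$, supported in $(0,1)$, with $\int\gamma=0$ and $|\gamma'|\le1/2$. Set
$$
\psi_w(z)=z+L^{-1}\sum_{i=1}^Lw_i\,\gamma(Lz-i+1),\qquad z\in[0,1],
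$$
and extend $\psi_w$ to $\R$ by $\psi_w(2-z)=\psi_w(z)=-\psi_w(-z)$. It is $4$-periodic, has mean zero, and $\Lip(\psi_w)\le3/2$. Its primitive $\Phi_w(z)=\int_0^z\psi_w$ takes values in $[0,1]$.

Let $\mu_w$ be the law of $\psi_w(U)$ with $U$ uniform on $[0,4]$. It is symmetric and has mean absolute value $1/2$. On $[0,1]$ the function $\psi_w$ is increasing, so it is the quantile function of $|\psi_w(U)|$. Hence, with $c_0=\int|\gamma|$,
\begin{equation}\label{eq:sep}
\mathcal W(\mu_w,\mu_{w'})\ge\int_0^1|\psi_w-\psi_{w'}|\ge c_0L^{-2}\qquad(w\ne w').
\end{equation}

\subsubsection{Definition of a Layer}

Let $\chi:\R^d\to[0,1]$ be smooth, supported in $(0,L^7)^d$ and equal to $1$ on $[1,L^7-1]^d$, with first and second derivatives bounded by $C$. Declare each cell to be \emph{on} or \emph{off}. The \emph{layer} $F$ of level $J$ and \emph{amplitude} $\beta>0$ vanishes on the cells that are off. On a cell $k$ that is on,
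$$
F(x)=\beta\ell\,\chi(y)\,\Phi_{w(k)}\big(v(k)\cdot y\big),\qquad y=(x-\delta k)/\ell .
$$
Whichever cells are on,
\begin{equation}\label{eq:layer}
|F|\le\beta\ell,\qquad|\nabla F|\le C\beta,\qquad\Lip(\nabla F)\le C\beta/\ell .
\end{equation}

\subsection{Reading a Layer}

The algorithms apply when
\begin{equation}\label{eq:beta}
\ell L^9\le\beta\le L^{-4},
\end{equation}
and use the parameters
\begin{equation}\label{eq:par}
\tau=\ell^2L^{-8},\quad M=L^{18},\quad T=M\tau=\ell^2L^{10},\quad N=\lceil\beta^{-2}L^8\rceil,\quad h=\frac{\tau}{2N},\quad n_*=h^{-2}.
\end{equation}
Note that $h^{1/2}=n_*^{-1/4}\asymp\beta\ell L^{-8}$.

Algorithm \ref{alg:word} forms $M$ local estimates of quadratic variation in a window of length $T$. Up to an unknown affine map, their histogram approximates $\mu_w$, where $w$ is the word of the current cell. Algorithm \ref{alg:loc} combines $4J$ such words to find the block.

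\begin{algorithm}[H]
\begin{enumerate}
\item Input: $(J,\beta)$ and the event times, at $n=n_*$, in a window of length $T$. Measure time from the start of the window.
\item For $0\le i<MN$, set $\widehat D_i=h(K_i^+-K_i^-)$, where $K_i^-$ and $K_i^+$ count the events in $(2ih,(2i+1)h]$ and $((2i+1)h,(2i+2)h]$.
\item For $0\le q<M$, set $S_q=\tau^{-1}\sum_{i=qN}^{(q+1)N-1}\widehat D_i^2$.
\item Translate and rescale the empirical law of $S_0,\dots,S_{M-1}$ to have mean $0$ and mean absolute value $1/2$. Output a word $w$ for which $\mu_w$ is nearest to it in $\mathcal W$. If all $S_q$ are equal, output any word.
\end{enumerate}
\caption{Reading One Word.}\label{alg:word}
\end{algorithm}

\begin{algorithm}[H]
\begin{enumerate}
\item Input: $(J,\beta)$, a time $t\ge1$ and the event times at some $n\ge n_*$. Keep each event independently with probability $n_*/n$.
\item For $1\le i\le4J$, run Algorithm \ref{alg:word} on the window starting at $t_i=t-T-(i-1)J^6\delta^2$. Call the result $(\hat r_i,\hat z_i)\in\mathbb F_p^d\times\mathbb F_p$.
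\item Find $m\in\mathsf A$ with $P_m(\hat r_i^{(1)})=\hat z_i$ for at least $3J$ values of $i$. Output $\delta(pm+\hat r_1)$, or $0$ if there is no such $m$.
\end{enumerate}
\caption{Locating the Signal.}\label{alg:loc}
\end{algorithm}

\section{Mathematical Analysis}\label{sec:math}

Define
$$
\rho_{n,0}=n^{-1/4}(\log n)^{1/2},\qquad\rho_{n,\alpha}=n^{-1/(4+4\alpha)}\quad(0<\alpha\le1).
$$

\begin{thm}\label{thm:upper}
Let $d\ge1$ and $\alpha\in[0,1)$, and let $\lambda_0\in C^{1,1}$ satisfy (D2). Every $C^{1,\alpha}$-neighborhood of $\lambda_0$ contains an intensity that satisfies (D2) and attains the rate
$$
\rho_{n,\alpha}\,(\log\log n)^{40/(1-\alpha)} .
$$
\end{thm}

The next theorem shows that these rates are optimal up to the iterated logarithm. It concerns the exact filter of a fixed, known model. Its last part needs an assumption on the marks, which holds when their Fisher information is bounded and covers the Gaussian marks simulated in \cite{ajr}.
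\begin{itemize}
\item[(\textbf{D3})] $\int_{\mathsf Y}\big(\sqrt{g(x,y)}-\sqrt{g(x',y)}\big)^2dy\le C|x-x'|^2$ for all $x,x'\in\R^d$.
\end{itemize}

\begin{thm}\label{thm:lower}
Assume (D1-2) and fix $t\ge1$. Put $p_0=\P(\nabla\lambda(X_t)=0)$, so that $p_0<1$ unless $\lambda$ is constant.
\begin{enumerate}
\item[(i)] Let $d\ge2$, with no marks, and let $\rho_n=n^{-1/4}(\log n/\log\log n)^{1/2}$. Then
$$
\limsup_{m\to\infty}\frac1m\sum_{k=2}^m\mathsf C_t^{2^k}(\rho_{2^k})\le p_0 .
$$
\item[(ii)] Let $d\ge2$, with no marks, and let $\lambda\in C^{1,\alpha}$ with $\alpha\in(0,1]$. If $\rho_n=o(\rho_{n,\alpha})$, then $\limsup_n\mathsf C_t^n(\rho_n)\le p_0$.
\item[(iii)] Let $d\ge1$ and assume (D3). If $\rho_n=o(n^{-1/4})$, then $\mathsf C_t^n(\rho_n)\to0$.
\end{enumerate}
\end{thm}

A constant intensity without marks carries no information at all. So, in (i) and (ii), $\mathsf C_t^n(\rho_n)$ never converges to $1$.

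In Theorem \ref{thm:upper} the layers are added to a smooth function. They can also be read on top of an arbitrary Lipschitz function, provided that their levels are chosen at random.

\begin{thm}\label{thm:generic}
Let $d\ge1$. There is a random function $\Psi$, with values in a compact subset of $C^{1,0}$ and with $|\Psi|\le1$, that has the following property. For every $\lambda_0$ satisfying (D2) and every $\varepsilon\in(0,\inf\lambda_0)$, almost surely $\lambda_0+\varepsilon\Psi$ attains the rate $n^{-1/4+\eta}$ for all $\eta>0$.
\end{thm}

The law of $\Psi$ does not depend on $\lambda_0$. This is the translation property on which the notion of prevalence \cite{hsy} is based.

\begin{rem}
The average in Theorem \ref{thm:lower}(i) cannot be dropped. The intensities of Theorem \ref{thm:generic} give an error $\mathcal O(n^{-1/4}(\log\log n)^{21})$ along a sparse sequence of $n$; see the end of Section \ref{app:generic}.
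\end{rem}

\begin{rem}
For $\alpha=0$ the estimator in Theorem \ref{thm:upper} uses $8JMN=(\log n)^{2+o(1)}$ event counts. However, $n$ must be very large, depending on $d$, before our bounds apply, and we do not propose it as a practical substitute for particle filters. We prove no mean square bound, and the exact power of $\log\log n$ remains open.
\end{rem}

\appendix

\section{Mathematical Proofs}

\subsection{Notations and Standard Facts}

Under $\P_x$ the signal starts at $x$. We write $\|\cdot\|_q$ for the $\mathbb L_q(\P_x)$-norm and set $\tX_s=x+\sigma(x)W_s$. Fix a smooth probability density $\phi$ supported in the unit ball, and let $\phi_R=R^{-d}\phi(\cdot/R)$. Its Fourier transform satisfies $|1-\hat\phi(\zeta)|\le C|\zeta|$ and $|\hat\phi(\zeta)|\le C/|\zeta|$. We use three facts.
\begin{itemize}
\item[(F1)] By the Burkholder--Davis--Gundy inequality, for $0\le s'\le s\le1$ and each fixed $q<\infty$,
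$$
\Big\|\sup_{s'\le z\le s}|X_z-X_{s'}|\Big\|_q\le C\sqrt{s-s'},\qquad\|(X-\tX)_s-(X-\tX)_{s'}\|_q\le C\sqrt{s(s-s')}.
$$
\item[(F2)] For $s\in(0,1]$ the transition density of $X$ is positive and at most $Cs^{-d/2}e^{-|y-x|^2/(Cs)}$. This is Aronson's estimate \cite{aronson}, which applies because under (D1) the generator can be written in divergence form with bounded coefficients. In particular, the density of $X_s$ is positive and bounded by $C$ for all $s\ge1/2$.
\item[(F3)] Two Poisson random measures with integrable intensities $f,f'$ have Hellinger affinity $\exp\{-\frac12\int(\sqrt f-\sqrt{f'})^2\}$. Their total variation distance is thus at most $(\int(\sqrt f-\sqrt{f'})^2)^{1/2}$.
\end{itemize}

\subsection{Technical Results for the Algorithms}

Assume (D1-2). Let $F$ be a layer satisfying \eqref{eq:beta}, with the parameters \eqref{eq:par}. For a function $z$ of time, put
$$
D_iz=\frac1h\int_{2ih}^{(2i+1)h}(z_{s+h}-z_s)\,ds .
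$$
Then $\xi_i:=D_iW=\int k_i\,dW$, where $k_i$ is the tent function of height $1$ on $[2ih,(2i+2)h]$. So the $\xi_i$ are independent centered Gaussian vectors with covariance $(2h/3)I_d$.

The first lemma bounds a covariation by the size of a function, with no reference to its gradient. It is the reason why finer layers do not mask the layer being read.

\begin{lem}\label{lem:cov}
Let $I\subset\{0,\dots,MN-1\}$ consist of $N$ consecutive integers. For any measurable $u:\R^d\to\R$,
$$
\Big\|\sum_{i\in I}\xi_i\,D_iu(\tX)\Big\|_1\le C\sqrt\tau\,\sup_{s\le T}\|u(\tX_s)\|_2 .
$$
\end{lem}

\begin{proof}
Call the supremum $\bar u$. We have $D_iu(\tX)=h^{-1}\int_0^{2h}\operatorname{sign}(z-h)\,u(\tX_{2ih+z})\,dz$. It therefore suffices to bound $\|\sum_{i\in I}\xi_iu_i\|_1$ uniformly in $z\in(0,2h)$, where $s_i=2ih+z$ and $u_i=u(\tX_{s_i})$. Write
$$
\xi_i=\xi_i^++\xi_i^-+\frac{c_i}{s_i}W_{s_i},\qquad\xi_i^+=\int_{s_i}^\infty k_i\,dW,\qquad c_i=\int_0^{s_i}k_i\le z .
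$$
Both $\xi_i^+$ and $\xi_i^-$ are centered Gaussian vectors with variance at most $Ch$.

The vector $\xi_i^+$ is independent of $(W_s)_{s\le s_i}$, which determines $u_i$ and all $\xi_{i'}^+u_{i'}$ with $i'<i$. The vector $\xi_i^-$ is uncorrelated with $(W_s)_{s\ge s_i}$, and so independent of it. That family determines $u_i$ and all $\xi_{i'}^-u_{i'}$ with $i'>i$. Each of the sums $\sum\xi_i^\pm u_i$ therefore has orthogonal terms, and $\mathbb L_2$-norm at most $C\sqrt{Nh}\,\bar u$.

The remaining sum has $\mathbb L_1$-norm at most
$$
C\bar u\sum_{i\in I}\frac z{\sqrt{2ih+z}}\le C\bar u\sum_{i\in I}\sqrt{\frac{2h}{i+1}}\le C\sqrt{Nh}\,\bar u .
$$
Finally, $2Nh=\tau$.
\end{proof}

Given $G\in\R^d$, call a point $x$ \emph{clean for $(F,G)$} if its cell is on and, for some $c_x\in\R$, the quantities
$$
u(y)=\lambda(y)-F(y)-c_x-G\cdot(y-x),\qquad Z_s=\lambda(X_s)-\lambda(\tX_s)
$$
satisfy, at all times in $[0,T]$,
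\begin{align}
\|u(\tX_s)\|_2&\le\beta\ell L^{-8},\label{eq:c1}\\
\|u(\tX_{s+h})-u(\tX_s)\|_2&\le\sqrt{\beta h}\,L^{-2},\label{eq:c2}\\
\|Z_{s+h}-Z_s\|_2&\le\beta\sqrt h\,L^{-4}.\label{eq:c3}
\end{align}

\begin{lem}\label{lem:word}
Let $x$ lie in cell $k$, at distance at least $2\ell L^6$ from its boundary. Suppose that $x$ is clean for $(F,G)$, where $|G|\le C$ and $|G\cdot a(x)v(k)|\ge1/L$. Then Algorithm \ref{alg:word}, run on $[0,T]$, returns $w(k)$ with $\P_x$-probability at least $1-C/L$.
\end{lem}

\begin{proof}
Write $w=w(k)$ and $v=v(k)$. Fix $q$, and let sums run over $qN\le i<(q+1)N$. The symbol $\approx$ means equality up to an error of $\mathbb L_1$-norm at most $C\beta L^{-4}$. By \eqref{eq:beta} and \eqref{eq:par}, each of $N^{-1/2}$, $\sqrt T$ and $\beta^2$ is at most $\beta L^{-4}$.

\emph{Step 1: the Poisson noise.} Since $n_*h^2=1$, given $X$ the variables $e_i=\widehat D_i-D_i\lambda(X)$ are independent and centered. They have variance $\int_{2ih}^{(2i+2)h}\lambda(X_s)ds$ and fourth moment at most $Ch^2$. Also $\|D_i\lambda(X)\|_2\le C\sqrt h$. Computing variances gives
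$$
\frac1\tau\sum e_i^2\approx\frac1\tau\int_{q\tau}^{(q+1)\tau}\lambda(X_s)\,ds\approx\lambda(x),\qquad\frac1\tau\sum e_iD_i\lambda(X)\approx0 .
$$
By \eqref{eq:c3} and Cauchy--Schwarz, we may replace $X$ by $\tX$ in the remaining term. Thus
$$
S_q\approx\lambda(x)+\frac1\tau\sum\big(D_i\lambda(\tX)\big)^2 .
$$

\emph{Step 2: expanding the square.} Let $F^\circ(y)=\beta\ell\,\Phi_w(v\cdot(y-\delta k)/\ell)$ for $y\in\R^d$. It obeys \eqref{eq:layer} and equals $F$ within distance $\ell L^6$ of $x$. For $s\le T$, the point $\tX_s$ is farther away with probability at most $Ce^{-cL^2}$. Since also $\beta\le L^{-4}$, the function $u^\circ=u+F-F^\circ$ satisfies \eqref{eq:c1} and \eqref{eq:c2} up to constant factors. Now
$$
D_i\lambda(\tX)=A_i+B_i+U_i,\qquad A_i=G\cdot\sigma(x)\xi_i,\quad B_i=D_iF^\circ(\tX),\quad U_i=D_iu^\circ(\tX).
$$
Independence gives $\tau^{-1}\sum A_i^2\approx\frac13G\cdot a(x)G$. From $\|B_i\|_2\le C\beta\sqrt h$ and \eqref{eq:c2} we get $\tau^{-1}\sum(B_i+U_i)^2\approx0$. Lemma \ref{lem:cov} and \eqref{eq:c1} give $\tau^{-1}\sum A_iU_i\approx0$, because $\beta\ell L^{-8}/\sqrt\tau=\beta L^{-4}$. Lastly,
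$$
\|B_i-\nabla F^\circ(\tX_{q\tau})\cdot\sigma(x)\xi_i\|_2\le C\frac\beta\ell\sqrt{\tau h}=C\beta L^{-4}\sqrt h,
$$
so that $2\tau^{-1}\sum A_iB_i\approx\frac23G\cdot a(x)\nabla F^\circ(\tX_{q\tau})$. Altogether,
\begin{equation}\label{eq:reading}
S_q\approx\kappa_0+\kappa\,\psi_w(\Theta_{q\tau}),\qquad\kappa=\tfrac23\beta\,G\cdot a(x)v,\qquad\Theta_s=v\cdot(\tX_s-\delta k)/\ell .
\end{equation}
Here $\kappa_0$ is deterministic and independent of $q$, and $c\beta/L\le|\kappa|\le C\beta$.

\emph{Step 3: equidistribution.} The hypothesis on $G\cdot a(x)v$ gives $c/L\le|v|\le C$. So $\Theta$ is a Brownian motion whose variance per unit time lies between $c(\ell L)^{-2}$ and $C\ell^{-2}$. Let $\nu$ be its normalized occupation measure on $\R/4\mathbb Z$ over $[0,T]$. For $j\ne0$ its Fourier coefficients satisfy
$$
\E_x|\hat\nu(j)|^2\le\frac1{T^2}\int_0^T\!\!\int_0^Te^{-c|s-s'|/(\ell L)^2}ds\,ds'\le CL^{-8}.
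$$
By duality and Parseval, the $\mathcal W$-distance from $\nu$ to the uniform law is at most $C(\sum_{j\ne0}j^{-2}|\hat\nu(j)|^2)^{1/2}$. Its mean is thus at most $CL^{-4}$. Moreover $\|\Theta_s-\Theta_{q\tau}\|_1\le CL^{-4}$ for $s\in[q\tau,(q+1)\tau]$.

Let $\eta|\kappa|$ be the $\mathcal W$-distance between the empirical law of the $S_q$ and the law of $\kappa_0+\kappa\psi_w(U)$. The above and \eqref{eq:reading} give $\E_x\eta\le C\beta L^{-4}/|\kappa|\le CL^{-3}$. Hence $\eta\le c_0L^{-2}/9$ with probability at least $1-C/L$.

\emph{Step 4: removing the affine map.} On that event, center the empirical law and divide by $|\kappa|$. As $\mu_w$ is symmetric, the result is within $2\eta$ of $\mu_w$. Its mean absolute value is then within $2\eta$ of $1/2$, so rescaling moves it by at most a further $2\eta$. Since $4\eta<c_0L^{-2}/2$, \eqref{eq:sep} shows that the algorithm returns $w$.
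\end{proof}

For a sequence of layers $F_j$ we add a subscript $j$ to all parameters, and write $n_j$ for $n_*$.

\begin{prop}\label{prop:loc}
Assume (D1-2) and that $\nabla\lambda\ne0$ a.e. Let $F_j$ be layers with $J_j\to\infty$ that satisfy \eqref{eq:beta} for large $j$. Let $G_j:\R^d\to\R^d$ be uniformly bounded measurable functions with $G_j\to\nabla\lambda$ a.e. Suppose that in every ball all points $x$, outside a set whose measure tends to zero, are clean for $(F_j,G_j(x))$. Then, for every ball $B$, the output $\widehat X$ of Algorithm \ref{alg:loc} with input $(J_j,\beta_j)$ satisfies
$$
\lim_{j\to\infty}\ \sup_{t\ge1}\ \sup_{n\ge n_j}\P\big(X_t\in B,\ |\widehat X-X_t|\ge2d\delta_j\big)=0 .
$$
\end{prop}

\begin{proof}
Thinning reduces the claim to $n=n_j$. Let $B'$ be the $1$-neighborhood of $B$.

We first show that Lemma \ref{lem:word} applies outside a subset of $B'$ of vanishing measure. The points too close to a cell boundary have measure at most $C/L$. For the condition on the direction, fix $\eta\in(0,1)$. By Lusin's theorem, $a\nabla\lambda$ agrees with a continuous function $Q$ outside a subset of $B'$ of measure $\eta$. The blocks have side $p\delta\to0$. So on each block meeting $B'$, the function $Q$ is within $o(1)$ of a constant $Q_0$, while $v$ runs through the grid $p^{-1}\mathbb F_p^d$. If $|Q_0|\ge\eta$, the fraction of that grid with $|Q_0\cdot v|\le\eta^2$ is at most $C\eta+1/p$. Since $G_j\to\nabla\lambda$ in measure on $B'$,
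$$
\limsup_j\Leb\{x\in B':|G_j\cdot av|<1/L\}\le C\eta+\Leb\{x\in B':|a\nabla\lambda|<2\eta\}.
$$
The right side vanishes as $\eta\to0$.

For large $j$ all $t_i\ge1/2$. Call window $i$ \emph{wrong} if its output is not the word of the cell containing $X_{t_i}$. By the Markov property, Lemma \ref{lem:word} and (F2), the probability that $X_{t_i}\in B'$ and window $i$ is wrong tends to zero, uniformly in $i$ and $t$. We claim that, on $\{X_t\in B\}$ and outside an event whose probability vanishes uniformly in $t$, the following hold.
\begin{enumerate}
\item[(a)] All $X_{t_i}$ lie in $B'$ and in one block $m_*\in\mathsf A$, and $|X_t-X_{t_1}|\le\delta$.
\item[(b)] The indices of the cells containing the $X_{t_i}$ have distinct first coordinates.
\item[(c)] Window $1$ is not wrong, and at most $J$ windows are wrong.
\end{enumerate}
For (a), the windows span a time at most $CJ^7\delta^2$. By (F1), with probability tending to one the signal moves less than $J^{15/4}\delta$ in that time, and less than $\delta$ in time $T$. The points of $B'$ within $J^{15/4}\delta$ of a block boundary have measure at most $CJ^{-1/4}$, and (F2) applies. Blocks meeting $B'$ have $|m|\le C2^J$, so they belong to $\mathsf A$. For (b), (F2) bounds the probability that a given pair fails by $C\delta/(J^3\delta)$, and there are fewer than $16J^2$ pairs. Statement (c) follows from (a) and Markov's inequality.

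Under (a)--(c), $m_*$ passes the test in step 3 of Algorithm \ref{alg:loc}. Any $m$ that passes agrees with at least $2J$ windows that are not wrong. Then $P_m$ and $P_{m_*}$ coincide at $2J$ distinct points, and so $m=m_*$. The output is thus a corner of the cell containing $X_{t_1}$, and its distance from $X_t$ is less than $(\sqrt d+1)\delta\le2d\delta$.
\end{proof}

We shall secure the hypothesis $\nabla\lambda\ne0$ by the following observation. For any Lipschitz $f$,
\begin{equation}\label{eq:nonzero}
\nabla\big(f+\upsilon\sin x^{(1)}\big)\ne0\ \text{ a.e., for all but countably many }\upsilon\in\R .
\end{equation}
Indeed, the zero sets for different $\upsilon$ are disjoint outside the null set $\{\cos x^{(1)}=0\}$.

\subsection{Proof of Theorem \ref{thm:upper}}

Let $A=20/(1-\alpha)$, $J_1=2^d$ and $J_{j+1}=J_j+\lceil A\log_2L_j\rceil$. Then $\ell_j/\ell_{j+1}\asymp L_j^A$. Let $F_j$ be a layer of level $J_j$ and amplitude
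$$
\beta_j=\varepsilon J_j^{-1/2}L_j^{-3}\quad(\alpha=0),\qquad\beta_j=\varepsilon\ell_j^\alpha\quad(\alpha>0),
$$
where $\varepsilon\in(0,1)$ is small. Condition \eqref{eq:beta} holds for large $j$. We take
$$
\lambda=\lambda_0+\upsilon\sin x^{(1)}+\sum_{j\ge1}F_j,
$$
with $\upsilon\in(0,\varepsilon)$ chosen by \eqref{eq:nonzero} once the layers are fixed. Let $\lambda_{<j}$ be the same expression with only the layers before $F_j$. Consecutive terms $\beta_i/\ell_i$ have ratio at least $cL_i^{20}$. So for large $j$, whichever cells are on, \eqref{eq:layer} gives
\begin{equation}\label{eq:coarse}
\Lip(\nabla\lambda_{<j})\le C+\sum_{i<j}\Lip(\nabla F_i)\le C\frac{\beta_j}{\ell_j}L_j^{-20},\qquad\sum_{i>j}|F_i|\le C\beta_j\ell_jL_j^{-20}.
\end{equation}

\emph{Regularity when $\alpha>0$.} Switch all cells on. We have $|\nabla F_j(x)-\nabla F_j(y)|\le C\varepsilon\ell_j^\alpha\min\{1,|x-y|/\ell_j\}$. Summing two geometric series shows that $\sum F_j$ has $C^{1,\alpha}$-norm at most $C\varepsilon$.

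\emph{Regularity when $\alpha=0$.} Now $\sum\beta_j=\infty$, and we use a stopping rule. Let epoch $m$ be the set of $j$ with $2^m\le J_j<2^{m+1}$. It has at most $2^m$ elements, and on it $L_j\asymp m$ and $\beta_j\le C\varepsilon2^{-m/2}m^{-3}$. For $j$ in epoch $m$, let $\Sigma_j$ be the sum of the earlier layers of that epoch. Switch a cell of $F_j$ on exactly when $|\nabla\Sigma_j|\le\varepsilon m^{-2}$ throughout the cell.

By induction on $j$, every partial sum of the epoch has gradient at most $\varepsilon m^{-2}+C\varepsilon2^{-m/2}$. So $\sum\nabla F_j$ converges uniformly, and $\sum F_j$ has $C^{1,0}$-norm at most $C\varepsilon$.

Few cells are off. Let $\chi_B\ge0$ be smooth, compactly supported and equal to $1$ on a ball $B$. For $i<i'$, integration by parts gives
$$
\Big|\int\chi_B\nabla F_i\cdot\nabla F_{i'}\Big|=\Big|\int F_{i'}\operatorname{div}(\chi_B\nabla F_i)\Big|\le C\beta_i\beta_{i'}\frac{\ell_{i'}}{\ell_i}\le C\beta_i\beta_{i'}2^{i-i'} .
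$$
Hence $\int_B|\nabla\Sigma_j|^2\le C\sum\beta_i^2\le C\varepsilon^2m^{-6}$, the sum being over the epoch. By \eqref{eq:coarse}, $\nabla\Sigma_j$ varies by at most $C\beta_j$ on a cell of $F_j$. For large $j$ its norm therefore exceeds $\varepsilon m^{-2}/2$ throughout every cell that is off. By Chebyshev's inequality these cells cover a measure at most $Cm^{-2}$ of $B$.

In both cases, for small $\varepsilon$, the intensity $\lambda$ satisfies (D2) and lies in the prescribed neighborhood. From now on $\varepsilon$ is fixed.

\emph{Clean points.} Take $G_j=\nabla\lambda_{<j}$, which converges uniformly to $\nabla\lambda$, and $c_x=\lambda_{<j}(x)$. We check \eqref{eq:c1}--\eqref{eq:c3} for all $x$ and large $j$, dropping the subscript $j$. The function $u$ is the first-order Taylor remainder of $\lambda_{<j}$ at $x$, plus $\sum_{i>j}F_i$. By \eqref{eq:coarse},
$$
\|u(\tX_s)\|_2\le C\frac\beta\ell L^{-20}T+C\beta\ell L^{-20}\le C\beta\ell L^{-10},
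$$
which gives \eqref{eq:c1}. Next,
$$
\|u(\tX_{s+h})-u(\tX_s)\|_2\le C\frac\beta\ell L^{-20}\sqrt{Th}+C\sum_{i>j}\beta_i\min\{\sqrt h,\ell_i\}\le C\beta\sqrt h\,\log(L/\beta),
$$
because $\ell/\sqrt h\asymp L^8/\beta$. This gives \eqref{eq:c2}, since $\beta\le J^{-1/2}$ and $L\asymp\log J$.

For \eqref{eq:c3}, write $\lambda(y)=\nabla\lambda(x)\cdot y+f(y)$, so that $|\nabla f(y)|\le C|y-x|^\alpha$. By (F1), the linear part contributes at most $C\sqrt{Th}$ to $\|Z_{s+h}-Z_s\|_2$, and $\|f(X_s)-f(\tX_s)\|_2\le CT^{1+\alpha/2}$. Up to powers of $J$, both bounds equal $\ell^{2+\alpha}$, whereas the right side of \eqref{eq:c3} equals $\ell^{1+2\alpha}$. As $\alpha<1$, \eqref{eq:c3} holds.

\emph{The rate.} Given $n$, let $j$ be the largest index with $n_j\le n$, and run Algorithm \ref{alg:loc} for $F_j$. Proposition \ref{prop:loc} gives \eqref{eq:attain} with $\rho_n=2d\delta_j\le CL_j^{A+7}\ell_{j+1}$. From $n<n_{j+1}$ we get $\beta_{j+1}\ell_{j+1}\le Cn^{-1/4}L_j^8$. Also $J_j\asymp\log n$ and $L_j\asymp\log\log n$. In both cases,
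$$
2d\delta_j\le C\rho_{n,\alpha}(\log\log n)^{A+18}.
$$
Since $A+18<2A$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Let $I_j$ be the set of integers in $[e^{\sqrt j},\frac12(e^{\sqrt j}+e^{\sqrt{j+1}})]$, for $j\ge j_0$ with $j_0=j_0(d)$ large. The size of $I_j$, and the gap between $I_j$ and $I_{j+1}$, grow faster than any power of $j$. Choose $J_j$ uniformly in $I_j$ and $\upsilon$ uniformly in $[0,1]$, all independently. Then $L_j\asymp\sqrt j$ and $J_{j+1}/J_j\to1$. Set
$$
\Psi=c\Big(\upsilon\sin x^{(1)}+\sum_{j\ge j_0}\overline F_j\Big),
$$
where $\overline F_j$ has level $J_j$, amplitude $j^{-3}$ and all cells on, and the constant $c$ makes $|\Psi|\le1$. By \eqref{eq:layer}, $\Psi$ is a continuous map from the compact space $[0,1]\times\prod I_j$ into $C^{1,0}$.

Put $\lambda=\lambda_0+\varepsilon\Psi$ and $F_j=c\varepsilon\overline F_j$. Then $\beta_j\asymp j^{-3}$, and \eqref{eq:beta} holds for large $j$. By \eqref{eq:nonzero}, almost surely $\nabla\lambda\ne0$ a.e.

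\emph{The function $\lambda_0$ is nearly affine at the chosen scales.} Let
$$
E_R(x,z)=\lambda_0(x+z)-\lambda_0(x)-z\cdot\nabla(\lambda_0*\phi_R)(x),\qquad\Omega(x,R)=R^{-1}\sup_{|z|\le R}|E_R(x,z)| .
$$
As $E_R(x,\cdot)$ is $C$-Lipschitz and vanishes at $0$, we have $\Omega(x,R)^{d+2}\le CR^{-d-2}\int_{|z|\le R}E_R(x,z)^2dz$. Given a ball $B$, let $f$ be a compactly supported Lipschitz function equal to $\lambda_0$ on the $1$-neighborhood of $B$. For $|z|\le R$,
$$
|e^{\mathrm i\zeta\cdot z}-1-\mathrm i\zeta\cdot z\,\hat\phi(R\zeta)|\le C\min\{R^2|\zeta|^2,1\}.
$$
So, for $R\le1$, Plancherel's theorem gives
$$
\int_B\Omega(x,R)^{d+2}dx\le C\int|\zeta|^2|\hat f(\zeta)|^2\min\{R^2|\zeta|^2,(R|\zeta|)^{-2}\}\,d\zeta .
$$
The right side is summable over dyadic $R$, because $\nabla f$ is square integrable.

Let $R_j=2^{\lceil4\log_2j\rceil}\ell_j\asymp j^4\ell_j$. For large $j$ the sets of possible values of the $R_j$ are disjoint. Averaging over the levels,
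$$
\E\sum_j|I_j|\int_B\Omega(x,R_j)^{d+2}dx<\infty .
$$
Hence, almost surely, $\Leb\{x\in B:\Omega(x,R_j)>j^{-15}\}\to0$ for every ball $B$. Neither this event nor the event that $\nabla\lambda\ne0$ a.e.\ involves the signal. Fix $\Psi$ in both.

\emph{Clean points.} Let $\Psi_{<j}=c\varepsilon\upsilon\sin x^{(1)}+\sum_{i<j}F_i$. Take
$$
G_j=\nabla(\lambda_0*\phi_{R_j})+\nabla\Psi_{<j},\qquad c_x=\lambda_0(x)+\Psi_{<j}(x).
$$
The $G_j$ are uniformly bounded and converge a.e.\ to $\nabla\lambda$. The function $u$ is the sum of $E_{R_j}(x,\cdot-x)$, the Taylor remainder of $\Psi_{<j}$, and $\sum_{i>j}F_i$. Suppose $\Omega(x,R_j)\le j^{-15}$. Since $R_j^2/T_j\asymp j^3$, for $s\le T_j$ we have
$$
\|u(\tX_s)\|_2\le R_jj^{-15}+C\sqrt{T_j}\,e^{-cj^3}+CT_j/\ell_{j-1}+C\ell_{j+1}\le C\ell_jj^{-11}.
$$
The right sides of \eqref{eq:c1} and \eqref{eq:c2} have orders $\ell_jj^{-7}$ and $\ell_jj^{-19/2}$, so both hold for large $j$. So does \eqref{eq:c3}: its right side has order $\ell_jj^{-12}$, while $\|Z_s\|_2\le CT_j\le C\ell_j^2j^5$ by (F1).

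\emph{The rate.} Proposition \ref{prop:loc} applies. For $n_j\le n<n_{j+1}$ we have $\log_2n=(4+o(1))J_j$ and $\log_2\delta_j=-(1+o(1))J_j$. Hence $2d\delta_j=n^{-1/4+o(1)}$, which proves the theorem. For $n\in[n_j,2n_j]$ we have more precisely $\delta_j\asymp n^{-1/4}L_j^{15}/\beta_j\asymp n^{-1/4}(\log\log n)^{21}$. \qed

\subsection{Technical Results for the Lower Bounds}

From here on the parameters \eqref{eq:par} are discarded. We assume (D1-2) and let $n\to\infty$ along some sequence. We take $R=R_n\to0$ with $\rho_n=o(R)$, and set
$$
T=R^2,\qquad h=n^{-1/2}.
$$
Let $\mathsf c_n(x)$ be the supremum of $\P_x(|\widehat X-X_T|<\rho_n)$ over estimators based on the observations in $[0,T]$. Conditioning on the signal and the observations up to time $t-T$ shows that, for any Borel set $A_n$,
\begin{equation}\label{eq:markov}
\mathsf C_t^n(\rho_n)\le\P(X_{t-T}\notin A_n)+\sup_{x\in A_n}\mathsf c_n(x).
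\end{equation}

For an adapted $\R^d$-valued control $\mathsf u$, let $W'=W+\int_0^\cdot\mathsf u_s\,ds$. Let $X'$ solve \eqref{eq:sde} driven by $W'$, from the same starting point as $X$. Let $O$ and $O'$ be the observations on $[0,T]$ generated by $X$ and $X'$, maximally coupled given the paths. All terms $o(\cdot)$ below are deterministic.

\begin{lem}\label{lem:shift}
Let $x=x_n$ be points and $e=e_n$ unit vectors. Suppose that for each fixed $\theta\in(0,1)$ there are controls with $(\int_0^T|\mathsf u_s|^2ds)^{1/2}\le\theta+o(1)$ such that, with $\P_x$-probability at least $1-C\theta-o(1)$,
$$
O=O'\qquad\text{and}\qquad|W'_T-W_T-\theta Re|\le o(R).
$$
Here $C$ must not depend on $\theta$. Then $\mathsf c_n(x_n)\to0$.
\end{lem}

\begin{proof}
By Girsanov's theorem and Pinsker's inequality, the bound on the control alone gives
\begin{equation}\label{eq:tv}
\big\|\operatorname{Law}(W,X,O)-\operatorname{Law}(W',X',O')\big\|_{\mathrm{TV}}\le\theta+o(1).
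\end{equation}
Let estimators $\widehat X(O)$ have success probabilities $s_n$. By \eqref{eq:tv}, $|\widehat X(O')-X_T'|<\rho_n$ with probability at least $s_n-\theta-o(1)$. By (F1), $|X_T-x-\sigma(x)W_T|\le R^{3/2}$ with probability $1-o(1)$. By \eqref{eq:tv} the same holds for $(X',W')$ with probability at least $1-\theta-o(1)$. Therefore
$$
\P_x\big(|\widehat X(O)-X_T-\theta R\,\sigma(x)e|\le o(R)\big)\ge s_n-C\theta-o(1).
$$
This event involves only $(X,O)$. Fix $K\ge2$ and take $\theta=i/K^2$ for $i=1,\dots,K$. Since $|\sigma(x)e|\ge c$, the $K$ events are disjoint for large $n$. Summing gives $K\limsup s_n\le1+C$, and $K$ is arbitrary.
\end{proof}

To apply this when $R\gg n^{-1/4}$, we push the signal along an approximate level set of $\lambda$ and cancel the resulting change of intensity by feedback. Given $x$ and $G$, let $V_s=\lambda(X_s)-G\cdot\sigma(x)W_s$. Let $H$ be the solution of
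\begin{equation}\label{eq:H}
H_s=V_s-V_0-\frac1h\int_0^sH_z\,dz,\qquad\text{that is,}\qquad H_s=\int_0^\infty\big(V_s-V_{(s-z)^+}\big)e^{-z/h}\frac{dz}h .
\end{equation}
Put $\omega_n(x,G)=n\,\E_x\int_0^TH_s^2\,ds$.

\begin{lem}\label{lem:feedback}
Let $d\ge2$, with no marks. Let $x=x_n$ and $G=G_n$ satisfy $c\le|G|\le C$ and $\omega_n(x,G)\to0$. Then $\mathsf c_n(x_n)\to0$.
\end{lem}

\begin{proof}
Choose $\vartheta=\vartheta_n\to0$ with $\omega_n/\vartheta^2\to0$. As $d\ge2$, there is a unit vector $e$ with $G\cdot\sigma(x)e=0$. Let $e'=\sigma(x)^*G/|\sigma(x)^*G|^2$, so that $G\cdot\sigma(x)e'=1$ and $|e'|\le C$. Write $E_s=\lambda(X_s')-\lambda(X_s)$. Let $\varsigma$ be the first time $s$ at which $n\int_0^sE_z^2dz=\vartheta^2$, and use the control
$$
\mathsf u_s=\Big(\frac\theta Re-\frac{E_s}he'\Big)\mathbb I_{\{s<\varsigma\}} .
$$
Before and after $\varsigma$, the pair $(X,X')$ solves an equation with Lipschitz coefficients, so it is well defined. Since $n=h^{-2}$, the norm of the control is at most $\theta+C\vartheta$. In particular \eqref{eq:tv} holds.

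Define $V'$ and $H'$ from $(W',X')$ in the same way as $V$ and $H$. For $s\le\varsigma$,
$$
E_s=V'_s-V_s+G\cdot\sigma(x)(W_s'-W_s)=V_s'-V_s-\frac1h\int_0^sE_z\,dz .
$$
As $V_0'=V_0$, uniqueness in \eqref{eq:H} gives $E=H'-H$ on $[0,\varsigma]$. Thus, if $\varsigma<T$, one of $n\int_0^TH_s^2ds$ and $n\int_0^T(H'_s)^2ds$ is at least $\vartheta^2/4$. Markov's inequality and \eqref{eq:tv} yield
$$
\P_x(\varsigma<T)\le8\omega_n/\vartheta^2+\theta+o(1)=\theta+o(1).
$$
On $\{\varsigma\ge T\}$, Cauchy--Schwarz gives $|W_T'-W_T-\theta Re|\le C\vartheta R$. On the same event, (F3) and $\inf\lambda>0$ bound the conditional probability of $O\ne O'$ by $C\vartheta$. Lemma \ref{lem:shift} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

A non-constant Lipschitz function has non-zero gradient on a set of positive measure. With (F2), this proves the claim about $p_0$.

\emph{Part (iii).} Take $R=n^{-1/4}$, any unit vector $e$ and $\mathsf u_s=\theta e/R$. Gronwall's lemma gives $\|X'_s-X_s\|_2\le C\theta R$ on $[0,T]$. By (F3) and (D2-3),
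$$
\P_x(O\ne O')\le C(nT\theta^2R^2)^{1/2}=C\theta .
$$
Lemma \ref{lem:shift} applies to every sequence $x_n$, so $\sup_x\mathsf c_n(x)\to0$. Now use \eqref{eq:markov} with $A_n=\R^d$.

\emph{A reduction for (i) and (ii).} Fix a ball $B$ and take $G=G_n(x)=\nabla(\lambda*\phi_R)(x)$. This is bounded and converges a.e.\ to $\nabla\lambda$. Suppose that there are numbers $\Gamma_n$ such that
\begin{equation}\label{eq:inc}
\int_B\E_x(V_s-V_{s'})^2dx\le C\Gamma_n\,(h+s-s')\quad(0\le s'\le s\le T),\qquad\Gamma_nR^2\sqrt n\to0 .
\end{equation}
Jensen's inequality in \eqref{eq:H} gives
$$
\int_B\omega_n(x,G_n(x))\,dx\le CnT\Gamma_nh=C\Gamma_nR^2\sqrt n\to0 .
$$
So there is a sequence $\bar\omega_n\to0$ such that $\omega_n\le\bar\omega_n$ outside a subset of $B$ of vanishing measure. For $\eta>0$, let $A_n=\{x\in B:|G_n(x)|\ge\eta,\ \omega_n\le\bar\omega_n\}$. By Lemma \ref{lem:feedback}, $\sup_{A_n}\mathsf c_n\to0$.

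Up to a set of vanishing measure, $A_n$ contains $A=\{x\in B:|\nabla\lambda(x)|\ge2\eta\}$. Also $\P(X_{t-T}\in A)\to\P(X_t\in A)$. To see this, approximate $\mathbb I_A$ in $\mathbb L_1(dx)$ by continuous functions and use the density bound in (F2). Applying \eqref{eq:markov} and letting $\eta\to0$, we obtain, along the sequence considered,
\begin{equation}\label{eq:concl}
\limsup_n\mathsf C_t^n(\rho_n)\le p_0+\P(X_t\notin B).
\end{equation}

It remains to verify \eqref{eq:inc}. Put $z=s-s'$ and, for a function $f$,
$$
\Delta_f=f(X_s)-f(X_{s'})-\nabla(f*\phi_R)(x)\cdot(X_s-X_{s'}).
$$
By (F1),
\begin{equation}\label{eq:V}
\E_x(V_s-V_{s'})^2\le2\,\E_x\Delta_\lambda^2+CR^2z .
\end{equation}

\emph{Part (ii).} Here $|\nabla\lambda(y)-G|\le C(|y-x|+R)^\alpha$, so $\E_x\Delta_\lambda^2\le CR^{2\alpha}z$. We can thus take $\Gamma_n=R^{2\alpha}$. Choose $R$ with $\rho_n=o(R)$ and $R=o(\rho_{n,\alpha})$. Then $R^{2+2\alpha}\sqrt n\to0$ and \eqref{eq:concl} holds. Let $B$ increase to $\R^d$.

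\emph{Part (i).} Let $f$ be a compactly supported Lipschitz function equal to $\lambda$ on the $1$-neighborhood of $B$. For $x\in B$ we have $\Delta_\lambda=\Delta_f$ unless the signal moves a distance $1$ by time $T$. So (F1) gives $\E_x(\Delta_\lambda-\Delta_f)^2\le CR^2z$.

By (F2), the law of $(X_{s'}-x,X_s-X_{s'})$ is at most $C$ times that of a pair $(Y,Y')$ of independent centered Gaussian vectors with covariances $Cs'I_d$ and $CzI_d$. This pair does not depend on $x$. By Plancherel's theorem,
$$
\int_{\R^d}\E_x\Delta_f^2\,dx\le C\int|\hat f(\zeta)|^2\,\mathsf m(\zeta)\,d\zeta,\qquad\mathsf m(\zeta)=\E\big|e^{\mathrm i\zeta\cdot Y}(e^{\mathrm i\zeta\cdot Y'}-1)-\mathrm i\zeta\cdot Y'\hat\phi(R\zeta)\big|^2 .
$$
Recall that $s',z\le R^2$. We have three bounds:
$$
\mathsf m(\zeta)\le Cz|\zeta|^2,\qquad\mathsf m(\zeta)\le CzR^2|\zeta|^4,\qquad\mathsf m(\zeta)\le C .
$$
The first uses $|e^{\mathrm iy}-1|\le|y|$. The second follows by expanding both exponentials and $\hat\phi$ at the origin. The third uses $|\hat\phi(R\zeta)|\le C/(R|\zeta|)$.

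Now let $n=2^k$, so that $h=2^{-k/2}$. For any $R\le k\sqrt h$, these bounds and \eqref{eq:V} give the first part of \eqref{eq:inc} with
$$
\Gamma_{2^k}=k^2h+\int|\zeta|^2|\hat f(\zeta)|^2\,\mathsf w_k(\zeta)\,d\zeta,\qquad\mathsf w_k(\zeta)=\min\Big\{1,\ k^2h|\zeta|^2,\ \frac1{h|\zeta|^2}\Big\}.
$$
Uniformly in $\zeta$, we have $\sum_{k=m}^{2m}\mathsf w_k(\zeta)\le C\log m$. Indeed, $h|\zeta|^2$ lies in $[(2m)^{-2},1]$ for at most $C\log m$ values of $k$, and the other terms are dominated by two geometric series. For fixed $\zeta$ the same sum tends to zero as $m\to\infty$. Since $|\zeta|^2|\hat f|^2$ is integrable, dominated convergence gives
$$
\sum_{k=m}^{2m}\Gamma_{2^k}=o(\log m).
$$
It follows that the Ces\`aro means of $\Gamma_{2^k}\,k/\log k$ tend to zero. This sequence therefore tends to zero along a set of integers $k$ of density one. Along that set, choose $K_k\le k$ with
$$
K_k^2\,\frac{\log k}k\to\infty,\qquad K_k^2\,\Gamma_{2^k}\to0,
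$$
and put $R=K_k\sqrt h$. Then $\rho_n=o(R)$ and $\Gamma_nR^2\sqrt n=K_k^2\Gamma_{2^k}\to0$. So \eqref{eq:concl} holds along a set of $k$ of density one. Since $\mathsf C_t^n\le1$, the upper limit in (i) is at most $p_0+\P(X_t\notin B)$. Letting $B$ increase to $\R^d$ completes the proof. \qed

\end{document}
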